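\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\asc}{asc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\Krev}{K_{\mathrm{rev}}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak}

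\title{Coordinate Oscillations of Contracting Markov Chains:\\
Variance Bounds without Positivity and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In their work on sliding-window count kernels, Xiang, Xin, and Zhang bound
the variance of a function of a Markov path by the expected sum of its
squared coordinate oscillations. Their constant depends on the Dobrushin
coefficient and on the smallest transition probability. We remove the second
dependence and determine what this costs. For every finite-state chain whose
kernels have Dobrushin coefficient at most $\delta<1$, the inequality holds
with a constant that depends only on $\delta$. For stationary reversible
chains, the best such constant has order $(1-\delta)^{-3}$. For general
chains it is $\exp(\Theta(\log^2\frac1{1-\delta}))$ as $\delta\uparrow1$,
and stationary chains on four states already force this growth. Both upper
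bounds come from Poincar\'e inequalities for the Gibbs sampler that updates
two adjacent coordinates, with constants independent of the path length and
the number of states.
\end{abstract}

\tableofcontents

\section{Introduction}

The Efron--Stein inequality \cite{ES,BLM} is a basic tool for bounding the
variance of a function of independent variables. Its strength is that it is
local. The effect of each variable is measured at the random point itself
and then averaged, so a function may be very sensitive on an unlikely set
and still receive a good bound. In this work, we ask whether one-step
contraction is enough for a Markov chain to satisfy a local inequality of
this kind, and with what constant.

Let $\Om$ be a finite set, and let $U=(U_1,\ldots,U_n)$ be a Markov chain on
$\Om$ with any initial law and with transition kernels $P_t=(p_t(x,y))$. The
Dobrushin coefficient of a kernel $P$ is
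\[
\delta(P):=\max_{x,y\in\Om}\frac12\sum_{z\in\Om}|p(x,z)-p(y,z)|.
\]
The chain is \emph{$\delta$-contracting} if $\delta(P_t)\le\delta$ for all
$t$. For $H:\Om^n\to\mathbb R$ and $u\in\Om^n$, let $\osc_iH(u)$ be the
maximum minus the minimum of $H$ over all points of $\Om^n$ that agree with
$u$ outside coordinate $i$. The inequality in question is
\begin{equation}
\Var\bigl(H(U)\bigr)\le K\,\cO(H),
\qquad
\cO(H):=\sum_{i=1}^n\E\bigl[(\osc_iH(U))^2\bigr].
\label{eq:main}
\end{equation}

Xiang, Xin, and Zhang \cite[Proposition~4.1]{XXZ} prove \eqref{eq:main} for
a stationary reversible chain with $p_*:=\min_{x,y}p(x,y)>0$, with
\begin{equation}
K=\frac{1}{p_*\bigl(1-\sqrt{\delta(P)}\bigr)^2}.
\label{eq:xxz}
\end{equation}
This is the first of the two estimates behind their spectral-gap bound for
count kernels. Their proof splices two coupled paths and pays $1/p_*$ for
the transition at the splice. They explain in \cite[Section~9.2]{XXZ} that
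this step can fail when a transition is forbidden. Even for positive
kernels, \eqref{eq:xxz} grows with the state space: since
$|\Om|\,p_*\le1-\delta(P)$, it is at least $|\Om|(1-\delta(P))^{-3}$.

\subsection*{Background, main statements, and proof strategy}

For $0<\delta<1$, let $K(\delta)\in[0,\infty]$ be the least constant for
which \eqref{eq:main} holds for all finite $\Om$, all $n$, all
$\delta$-contracting chains, and all $H$. Define $\Krev(\delta)$ in the same
way, allowing only stationary chains with a single irreducible reversible
kernel. Our first result concerns this smaller class, which contains the
chains of \cite{XXZ}.

\begin{theorem}[Optimal order for stationary reversible chains]
\label{thm:rev}
There are absolute constants $c,C>0$ such that, for every $0<\delta<1$,
\[
\frac{c}{(1-\delta)^3}\le\Krev(\delta)\le\frac{C}{(1-\delta)^3}.
\]
The lower bound remains valid if only strictly positive kernels are allowed.
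\end{theorem}

Thus the factor $1/p_*$ in \eqref{eq:xxz} can be replaced by a constant
multiple of $1/(1-\delta(P))$, and by no function of $\delta(P)$ of smaller
order. The proof of \eqref{eq:xxz} makes no use of reversibility, so one
might expect the same answer in general. The constant is indeed finite for
general chains, but it is not polynomial in $1/(1-\delta)$.

\begin{theorem}[Quasi-polynomial growth for general chains]
\label{thm:gen}
The constant $K(\delta)$ is finite for every $0<\delta<1$. As
$\delta\uparrow1$,
\[
\Bigl(\frac12-o(1)\Bigr)\log_2^2\frac1{1-\delta}
\le\log_2K(\delta)\le
\bigl(21+o(1)\bigr)\log_2^2\frac1{1-\delta}.
\]
The lower bound remains valid if only stationary chains with a strictly
positive kernel on four states are allowed.
\end{theorem}

We prove both upper bounds in a stronger form, in which $\cO(H)$ is replaced
by the sum of the expected conditional variances of $H$ in pairs of adjacent
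coordinates (Theorem~\ref{thm:poincare}). Conditional variances in single
coordinates do not suffice when $\delta\ge1/2$
(Remark~\ref{rem:one-site}).

\paragraph{Proof strategy.}
We compare two paths that share a past and then run independently for
$\ell$ steps. If suitable continuations of the two paths can be transformed
into each other by two-site updates, then $\ell$ consecutive martingale
increments of $H$ are controlled by local energies and by some later
increments. For large $\ell$, the later increments are absorbed when we sum
over time.

In the reversible case, two independent half-paths can be connected through
one intermediate state, and this splice can be moved by two-site updates.
Carrying the splice costs a factor $(1-\delta)^{-2}$, and a coupling shows
that it need only travel a distance of order $(1-\delta)^{-1}$.

In the general case there is no such splice, because contraction lets two
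paths merge but does not let one path enter a prescribed future. We instead
connect the two paths by a route through auxiliary paths. Some steps of the
route, called links, change the last two coordinates, and a route with $k$
links can be closed up in $k$ time steps. The main observation is that two
further time steps reduce $2k$ links to $k+1$, whatever the two original
paths do in those steps. Three links therefore suffice for arbitrarily large
$\ell$, and doubling $\ell$ costs only a fixed power of $1/(1-\delta)$.

\medskip

Concentration for contracting chains goes back to Marton \cite{Marton}, and
was developed by Samson \cite{Samson}, Kontorovich and Ramanan \cite{KR},
Chazottes and Redig \cite{CR}, and Paulin \cite{Paulin}. These results need
no positivity, but they use global information about $H$, such as worst-case
oscillations, convexity, or a one-sided Lipschitz bound between all pairs of
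paths. For example, \cite[Theorem~5.1]{CR} bounds the variance by a multiple
of $\sum_i\sup_u(\osc_iH(u))^2$. Wu \cite{Wu} proves a local Poincar\'e
inequality under Dobrushin's uniqueness condition. That condition concerns
the law of a coordinate given all the others, and it does not follow from
$\delta<1$. We know of no earlier proof that $K(\delta)$ or $\Krev(\delta)$
is finite for all $\delta<1$.

Absorbing boundary increments is the idea of the martingale method of Lu and
Yau \cite{LY}; see also Nachtergaele \cite{Nachtergaele} and Spitzer and
Starr \cite{SS}. That method is usually combined with a spectral gap on a
fixed window. Here the two-site dynamics on a window with both ends pinned
may be reducible (Remark~\ref{rem:pinned}), so a different local estimate is
needed.

Two further ideas come from kinetically constrained spin models. The moving
splice is analogous to a moving vacancy in the Fredrickson--Andersen model
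\cite{CMRT}. The doubling of $\ell$ is modelled on the recursive paths for
the East model of Chung, Diaconis, and Graham \cite{CDG} and Aldous and
Diaconis \cite{AD}. In those models a vacancy permits any change next to it.
A contracting chain need not have a transition that plays this role, which
is why we use routes. The known asymptotics of the East spectral gap enter
the lower bound in Theorem~\ref{thm:gen}. The rest of the proofs of
Theorems~\ref{thm:rev} and~\ref{thm:gen} is self-contained.

\subsection*{Organization of the paper}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:form} introduces
the two-site Dirichlet form and states the Poincar\'e inequalities. They are
proved in Section~\ref{sec:rev} for reversible chains and in
Section~\ref{sec:gen} for general chains. Section~\ref{sec:lower} constructs
the two examples that give the lower bounds. Section~\ref{sec:discussion}
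records some consequences and what remains open.

\section{Notation and martingale conventions}
\label{sec:notation}

Throughout, $0<\delta<1$ and
\[
q:=1-\delta.
\]
We write $\|\cdot\|$ for the $L^2$ norm of a random variable, and $H$ for
$H(U)$ when no confusion can arise. We often use the fact that if one
measure is at most $c$ times another, then its $L^2$ norms are at most
$\sqrt c$ times as large.

Two rows $\alpha,\alpha'$ of a kernel with Dobrushin coefficient at most
$\delta$ satisfy $\sum_z\min\{\alpha(z),\alpha'(z)\}\ge q$. Their
\emph{overlap law} $\gamma$ is the probability vector proportional to
$\min\{\alpha,\alpha'\}$. It satisfies
\begin{equation}
\gamma\le q^{-1}\alpha,\qquad\gamma\le q^{-1}\alpha'.
\label{eq:overlap}
\end{equation}

To avoid boundary cases, we extend $U$ to a $\delta$-contracting chain
indexed by $\Z$. In Section~\ref{sec:rev} we use the stationary extension.
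In Section~\ref{sec:gen} we set $U_t$ equal to a fixed state for $t\le0$ and
for $t>n$, so that each added kernel has identical rows. In both cases $H$
still depends only on coordinates $1,\ldots,n$. Put
\[
h_t:=\E[H\mid U_{\le t}],
\qquad
V[a,b]:=\sum_{t=a}^b\|h_t-h_{t-1}\|^2.
\]
We have $h_t=H$ for $t\ge n$, and contraction gives $h_t\to\E H$ as
$t\to-\infty$. Hence
\begin{equation}
\sum_{t\in\Z}V[t+a,t+b]=(b-a+1)\Var(H).
\label{eq:sum-V}
\end{equation}

A \emph{fork at time $t$} is a pair $(X,X')$ of copies of $U$ that agree up
to time $t$ and are conditionally independent given this common past. For
such a pair,
\begin{equation}
\|h_{t+\ell}(X)-h_{t+\ell}(X')\|^2=2V[t+1,t+\ell].
\label{eq:fork}
\end{equation}

\section{The two-site Dirichlet form}
\label{sec:form}

\subsection{Local energies and coordinate oscillations}

For the original chain of length $n$, define
\begin{equation}
\cD(H):=\sum_{s=0}^n
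\E\Bigl[\Var\bigl(H\bigm|U_j:\ 1\le j\le n,\ j\notin\{s,s+1\}\bigr)\Bigr].
\label{eq:D}
\end{equation}
This is the Dirichlet form of the Gibbs sampler that resamples each block
$\{s,s+1\}\cap[1,n]$ at rate one.

\begin{lemma}[Comparison with oscillations]
\label{lem:compare}
For every $H:\Om^n\to\mathbb R$, we have $\cD(H)\le2\,\cO(H)$.
\end{lemma}

\begin{proof}
Set $\osc_0H=\osc_{n+1}H=0$. Let $U'$ be obtained from $U$ by resampling the
block $\{s,s+1\}\cap[1,n]$. Changing first coordinate $s$ and then
coordinate $s+1$ gives
\[
|H(U)-H(U')|\le\osc_sH(U)+\osc_{s+1}H(U').
\]
The $s$-th term of \eqref{eq:D} equals $\frac12\|H(U)-H(U')\|^2$, and $U'$
has the law of $U$. This term is therefore at most
$\|\osc_sH\|^2+\|\osc_{s+1}H\|^2$. Now sum over $s$.
\end{proof}

For the extended chain, put
\[
G_s:=\E[H\mid U_j:j\ne s],
\qquad
G_{s,s+1}:=\E[H\mid U_j:j\notin\{s,s+1\}],
\qquad
e_s:=\|H-G_{s,s+1}\|^2,
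\]
and $e[a,b]:=\sum_{s=a}^be_s$. By the Markov property, these conditional
expectations are functions of finitely many coordinates. Orthogonality gives
\begin{equation}
\|H-G_r\|^2+\|G_r-G_{s,s+1}\|^2=e_s,
\qquad r\in\{s,s+1\}.
\label{eq:pythagoras}
\end{equation}
The energy $e_s$ vanishes unless $0\le s\le n$, and conditioning on more
coordinates cannot increase an expected conditional variance. Therefore
\begin{equation}
\sum_{t\in\Z}e[t+a,t+b]\le(b-a+1)\,\cD(H).
\label{eq:sum-e}
\end{equation}

\subsection{The Poincar\'e inequalities}

\begin{theorem}[Two-site Poincar\'e inequalities]
\label{thm:poincare}
Let $U$ be a $\delta$-contracting chain on a finite set $\Om$, where
$0<\delta<1$, and let $H:\Om^n\to\mathbb R$.
\begin{enumerate}
\item[(a)] If $U$ is stationary with an irreducible reversible kernel, then
\[
\Var(H)\le12^4q^{-3}\,\cD(H).
\]
\item[(b)] In general,
\[
\Var(H)\le2^{21\log_2^2(8/q)}\,\cD(H).
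\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:compare}, this theorem implies the upper bounds in
Theorems~\ref{thm:rev} and~\ref{thm:gen}. By the same lemma, the lower
bounds in those theorems also apply, up to a factor $2$, to the best
constants in Theorem~\ref{thm:poincare}. We have not optimized the numerical
constants.

\begin{remark}[One-site updates are not enough]
\label{rem:one-site}
The following example is the familiar slow mode for proper three-colorings
of a path; see \cite{DGJ}. Let $U$ be the stationary walk on $\Z/3\Z$ with
independent uniform steps $\xi_1,\ldots,\xi_{n-1}\in\{-1,1\}$. Its Dobrushin
coefficient is $1/2$. Put $\phi_t=\sin(\pi t/n)$ and
$H=\sum_t\phi_t\xi_t$, so that $\Var(H)=n/2$. Resampling an interior
coordinate can only exchange two adjacent steps, and resampling an end
coordinate changes only the first or last step. The expected one-site
conditional variances thus sum to at most
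$\sum_{t=1}^n(\phi_t-\phi_{t-1})^2\le\pi^2/n$.
\end{remark}

\section{Proof of the upper bound for reversible chains}
\label{sec:rev}

In this section $U$ is stationary, and its kernel $P$ is irreducible and
reversible with respect to $\pi$. Let $\ell$ be the least integer with
$(1-q)^\ell\le1/16$. Then
\begin{equation}
(1-q)^{-(\ell-1)}\le16,
\qquad
\ell\le1+\frac{\log16}{q}\le\frac4q.
\label{eq:ell}
\end{equation}

\subsection{A window estimate and completion of the proof}

\begin{proposition}[Window estimate]
\label{prop:window}
For every $t\in\Z$,
\[
3V[t-\ell+1,t]\le2V[t+1,t+\ell]
+2592\,\ell q^{-2}\,e[t-\ell+1,t+\ell-1].
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}(a)]
Sum the window estimate over $t$. By \eqref{eq:sum-V} and \eqref{eq:sum-e},
\[
\ell\Var(H)\le2592\,\ell q^{-2}\cdot2\ell\,\cD(H).
\]
The claim follows from $\ell\le4/q$ and $8\cdot2592=12^4$.
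\end{proof}

\subsection{Moving a splice along the path}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
Fix $t$, and put $r:=t-\ell+1$.

\step{Step 1. Splicing independent half-paths.}
Reversibility and the Cauchy--Schwarz inequality give
\begin{equation}
\frac{P^2(x,y)}{\pi(y)}
=\sum_z\frac{p(x,z)p(y,z)}{\pi(z)}
\ge\Bigl(\sum_z\min\{p(x,z),p(y,z)\}\Bigr)^2\ge q^2.
\label{eq:two-step}
\end{equation}
Consequently, for every $s$, the product of the laws of $U_{<s}$ and
$U_{>s}$ is at most $q^{-2}$ times their joint law. In particular, $G_s$ and
$G_{s,s+1}$ may be evaluated on a past taken from one trajectory and a
future taken from another.

\step{Step 2. Coupling both branches of a fork to a third path.}
Up to time $t$, let $(X,X')$ be a fork at time $t-\ell$, and let $Y$ be an
independent stationary chain. After time $t$, couple $X$ to $Y$ as follows.
Suppose that their current states are $x$ and $y$, and let $\gamma$ be the
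overlap law of rows $x$ and $y$. Toss a coin with success probability $q$.
On success, move both chains to a single state with law $\gamma$. On
failure, move them independently with laws
\[
\frac{p(x,\cdot)-q\gamma}{1-q}
\qquad\text{and}\qquad
\frac{p(y,\cdot)-q\gamma}{1-q}.
\]
Let $\tau>t$ be the time of the first success. From time $\tau$ on, the two
chains move together according to $P$.

Couple $X'$ to the same $Y$ by the same rule, with success time $\tau'$. To
do both at once, first sample the next state of $Y$ at each step. Then
sample the coin and next state of $X$, and those of $X'$, independently from
their conditional laws. Each of $X,X',Y$ is a Markov chain with kernel $P$
for the joint filtration $(\cG_s)$, which includes the coins. The event
$S:=\{\tau\le t+\ell,\ \tau'\le t+\ell\}$ belongs to $\cG_{t+\ell}$ and
satisfies
\begin{equation}
\Pp(S^c\mid\cG_t)\le2(1-q)^\ell\le\frac18.
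\label{eq:failure}
\end{equation}

A failed step from $(x,y)$ to $(x',y')$ has probability at most
$(1-q)^{-1}p(x,x')p(y,y')$. Let $s\le t+\ell$. On $\{\tau\ge s\}$, all
coupled steps before time $s$ have failed, and there are at most $\ell-1$ of
them. By \eqref{eq:ell}, the law of $(X_{<s},Y_{<s})$ restricted to this
event is at most $16$ times the product law. Given $\cG_{s-1}$, the path $Y$
continues with kernel $P$. Combining this with Step~1, we obtain
\begin{equation}
\bigl\|\1_{\{\tau\ge s\}}\,f(X_{<s},Y_{>s})\bigr\|
\le\frac4q\,\|f(U_{<s},U_{>s})\|,
\qquad s\le t+\ell,
\label{eq:domination}
\end{equation}
for every function $f$ of finitely many coordinates.

\step{Step 3. Moving the splice from the meeting time to the common past.}
Define
\[
A_s:=G_s(X_{<s},Y_{>s}),
\qquad
C_s:=G_{s,s+1}(X_{<s},Y_{>s+1}).
\]
Apply \eqref{eq:domination} at time $s$ to $A_s-C_s$, and at time $s+1$ to
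$A_{s+1}-C_s$. By \eqref{eq:pythagoras},
\[
\bigl\|\1_{\{\tau\ge s+1\}}(A_{s+1}-A_s)\bigr\|\le\frac8q\sqrt{e_s},
\qquad s\le t+\ell-1.
\]
Since $X$ and $Y$ agree from time $\tau$ on, $A_\tau=G_\tau(X)$. Hence
\[
\1_{\{\tau\le t+\ell\}}|H(X)-A_r|
\le\sum_{s=t+1}^{t+\ell}|H(X)-G_s(X)|
+\sum_{s=r}^{t+\ell-1}\1_{\{\tau\ge s+1\}}|A_{s+1}-A_s|.
\]
As $\|H-G_s\|\le\sqrt{e_{s-1}}$, the right-hand side has norm at most
$9q^{-1}\sum_{s=r}^{t+\ell-1}\sqrt{e_s}$.

The same estimate holds for $X'$. It involves the same variable $A_r$,
because $X_{<r}=X'_{<r}$. The triangle and Cauchy--Schwarz inequalities now
give
\begin{equation}
\bigl\|\1_S\bigl(H(X)-H(X')\bigr)\bigr\|^2
\le648\,\ell q^{-2}\,e[r,t+\ell-1].
\label{eq:success}
\end{equation}

\step{Step 4. The contribution of the failure event.}
Let
\[
\Gamma_0:=h_t(X)-h_t(X'),
\qquad
\Gamma_1:=h_{t+\ell}(X)-h_{t+\ell}(X').
\]
These are the conditional expectations of $H(X)-H(X')$ given $\cG_t$ and
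$\cG_{t+\ell}$. By \eqref{eq:fork} and orthogonality,
\[
\|\Gamma_0\|^2=2V[r,t],
\qquad
\|\Gamma_1\|^2=\|\Gamma_0\|^2+\|\Gamma_1-\Gamma_0\|^2
\le2V[r,t]+4V[t+1,t+\ell].
\]
Since $S\in\cG_{t+\ell}$,
\[
\Gamma_0=\E\bigl[\1_S(H(X)-H(X'))\bigm|\cG_t\bigr]
+\E[\1_{S^c}\Gamma_1\mid\cG_t].
\]
By \eqref{eq:failure} and the conditional Cauchy--Schwarz inequality, the
last term has squared norm at most $\frac18\|\Gamma_1\|^2$. Together with
\eqref{eq:success}, this yields
\[
2V[r,t]\le1296\,\ell q^{-2}\,e[r,t+\ell-1]
+\frac14\bigl(2V[r,t]+4V[t+1,t+\ell]\bigr),
\]
which rearranges to the window estimate.
\end{proof}

\section{Proof of the upper bound for general chains}
\label{sec:gen}

Without reversibility, \eqref{eq:two-step} is not available. The argument in
this section uses only the forward overlap bound \eqref{eq:overlap}. Recall
that the chain is now extended by a constant state on both sides.

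\subsection{Histories and routes}

Fix integers $T_0<T_1$. A \emph{history of level $t$} is a value $u$ of
$U_{\le t}$ that has positive probability. There are finitely many at each
level, and all levels below lie in $[T_0,T_1]$. We write $h(u):=h_t(u)$ and
$p(u,z):=p_t(u_t,z)$, and we let $uz$ denote $u$ followed by the state $z$.
The \emph{natural law} of a $k$-step extension of $u$ is the law of
$U_{\le t+k}$ given $U_{\le t}=u$.

For a history $u$ of level $t$, define $B(u)\ge0$ and $\beta\ge0$ by
\[
B(u)^2:=\sum_{s=t}^{T_1}\E\bigl[(H-G_{s-1,s})^2\bigm|U_{\le t}=u\bigr],
\qquad
\beta^2:=e[T_0-1,T_1-1].
\]
The tower property gives
\begin{equation}
\sum_zp(u,z)B(uz)^2\le B(u)^2,
\qquad
\|B(U_{\le t})\|\le\beta.
\label{eq:B}
\end{equation}

We use two relations between histories $u,v$ of the same level $t$.

\begin{itemize}
\item They are \emph{joined}, written $u\approx v$, if $u_t=v_t$. In this
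case let $Y$ be the future of the chain started from this common state, and
put
\[
d(u,v):=\|H(uY)-H(vY)\|.
\]
The function $d$ satisfies the triangle inequality, and
\begin{equation}
|h(u)-h(v)|\le d(u,v),
\qquad
\sum_zp(u,z)\,d(uz,vz)^2=d(u,v)^2.
\label{eq:d}
\end{equation}

\item They are \emph{linked}, written $u\sim v$, if they agree up to time
$t-2$.
\end{itemize}

The two-site energies enter through the following lemma.

\begin{lemma}[Closing one link]
\label{lem:link}
Let $u\sim v$ have level $t<T_1$, and let $Z$ have the overlap law of
$p(u,\cdot)$ and $p(v,\cdot)$. Then
\[
\|d(uZ,vZ)\|\le q^{-1/2}\bigl(B(u)+B(v)\bigr).
\]
\end{lemma}

\begin{proof}
The paths $uzY$ and $vzY$ differ only at times $t-1$ and $t$, so $G_{t-1,t}$
has the same value on both. Hence $d(uz,vz)\le g(uz)+g(vz)$, where
$g(w)^2:=\E[(H-G_{t-1,t})^2\mid U_{\le t+1}=w]$. By \eqref{eq:overlap},
\[
\E\bigl[g(uZ)^2\bigr]\le q^{-1}\sum_zp(u,z)g(uz)^2\le q^{-1}B(u)^2,
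\]
and the same holds for $v$.
\end{proof}

A \emph{route} from $u$ to $v$ is a finite sequence of histories of one
level, starting at $u$ and ending at $v$, in which each step $(w,w')$ is
designated as one of the following:
\begin{itemize}
\item a \emph{joint}, which requires $w\approx w'$ and costs $d(w,w')$;
\item a \emph{link}, which requires $w\sim w'$ and costs $B(w)+B(w')$.
\end{itemize}
Let $\rho_k(u,v)$ be the least total cost of a route with at most $k$ links,
or $\infty$ if there is none. The minimum is attained, since loops can be
deleted from a route. For joined histories $\rho_0=d$, and concatenation of
routes gives
\begin{equation}
\rho_{k+k'}(u,w)\le\rho_k(u,v)+\rho_{k'}(v,w).
\label{eq:triangle}
\end{equation}

\subsection{Two estimates and completion of the proof}

The first estimate closes a route with $k$ links in $k$ time steps.

\begin{proposition}[Closing a route]
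\label{prop:close}
Let $u,v$ have level $t\le T_1-k$, and assume $\rho_k(u,v)<\infty$. There
are random $k$-step extensions $\hat u\approx\hat v$ of $u$ and $v$, each
with law at most $q^{-k}$ times its natural law, such that
\[
\|d(\hat u,\hat v)\|\le\bigl(3q^{-1/2}\bigr)^k\rho_k(u,v).
\]
\end{proposition}

The second estimate connects the two branches of a long fork with only three
links. Put
\[
\ell_i:=4(2^i-1),
\qquad
\Lambda:=2^{12}q^{-7/2}.
\]

\begin{proposition}[Three links suffice]
\label{prop:three}
Let $i\ge0$, and let $(X,X')$ be a fork at a time $t$ with
$T_0\le t\le T_1-\ell_i$. Then
\[
\bigl\|\rho_3(X_{\le t+\ell_i},X'_{\le t+\ell_i})\bigr\|\le\Lambda^i\beta.
\]
\end{proposition}

We first deduce the theorem from these two estimates.

\begin{proof}[Proof of Theorem~\ref{thm:poincare}(b)]
Let $i:=\lceil\log_2(7q^{-3})\rceil$ and $\ell:=\ell_i$, so that
$\ell\ge24q^{-3}$. Given $t\in\Z$, take $T_0=t-\ell$ and $T_1=t+3$. Let
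$(X,X')$ be a fork at time $t-\ell$, and put $u:=X_{\le t}$ and
$v:=X'_{\le t}$. Conditionally on $(u,v)$, choose $\hat u,\hat v$ by
Proposition~\ref{prop:close} with $k=3$. By \eqref{eq:d},
\[
|h(u)-h(v)|\le|h(\hat u)-h(u)|+|h(\hat v)-h(v)|+d(\hat u,\hat v).
\]
Each of the first two terms has squared norm at most $q^{-3}V[t+1,t+3]$. By
Proposition~\ref{prop:three}, the last term has norm at most
$27q^{-3/2}\Lambda^i\beta$. Using \eqref{eq:fork}, we get
\[
V[t-\ell+1,t]\le4q^{-3}V[t+1,t+3]
+729\,q^{-3}\Lambda^{2i}\,e[t-\ell-1,t+2].
\]
Summing over $t$ gives
\[
\ell\Var(H)\le12q^{-3}\Var(H)+729\,q^{-3}\Lambda^{2i}(\ell+4)\,\cD(H).
\]
Since $\ell\ge24q^{-3}$, it follows that
$\Var(H)\le2^{11}q^{-3}\Lambda^{2i}\cD(H)$. With $L:=\log_2(1/q)$ we have
$i\le4+3L$. The binary logarithm of the constant is therefore at most
\[
11+3L+(4+3L)(24+7L)=21L^2+103L+107\le21(L+3)^2.\qedhere
\]
\end{proof}

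\subsection{Closing and shortening routes}

\begin{proof}[Proof of Proposition~\ref{prop:close}]
The case $k=0$ is trivial. For $k\ge1$, we construct random states $Z,Z'$,
with laws at most $q^{-1}p(u,\cdot)$ and $q^{-1}p(v,\cdot)$, such that
\begin{equation}
\|\rho_{k-1}(uZ,vZ')\|\le3q^{-1/2}\rho_k(u,v).
\label{eq:one-step}
\end{equation}
Applying this construction $k$ times, each time conditionally on the earlier
choices, proves the proposition.

Take an optimal route. If it has no links, let $Z=Z'$ have law $p(u,\cdot)$
and use \eqref{eq:d}. Otherwise, by merging consecutive joints and inserting
trivial ones, write the route as
\[
u=a_0\approx b_0\sim a_1\approx b_1\sim\cdots\sim a_j\approx b_j=v,
\qquad1\le j\le k.
\]
For $1\le i\le j$, independently sample $Z_i$ from the overlap law of
$p(b_{i-1},\cdot)$ and $p(a_i,\cdot)$. Joined histories have the same
transition row. Thus the law of $Z_i$ is at most $q^{-1}p(w,\cdot)$ for each
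$w\in\{a_{i-1},b_{i-1},a_i,b_i\}$.

Set $Z=Z_1$ and $Z'=Z_j$. We obtain a route from $uZ$ to $vZ'$ by
concatenating the pieces
\[
a_{i-1}Z_i\approx b_{i-1}Z_i\approx a_iZ_i\sim a_iZ_{i+1},
\qquad1\le i<j,
\]
with the final piece
\[
a_{j-1}Z_j\approx b_{j-1}Z_j\approx a_jZ_j\approx b_jZ_j.
\]
This route has $j-1$ links, and its steps are of three kinds.
\begin{itemize}
\item Each old joint $a_i\approx b_i$ appears once, extended by a common
state. By \eqref{eq:d}, its cost has norm at most $q^{-1/2}d(a_i,b_i)$.
\item Each old link gives the joint $b_{i-1}Z_i\approx a_iZ_i$. By
Lemma~\ref{lem:link}, its cost has norm at most
$q^{-1/2}(B(b_{i-1})+B(a_i))$.
\item By \eqref{eq:B}, the cost of the new link $a_iZ_i\sim a_iZ_{i+1}$ has
norm at most $2q^{-1/2}B(a_i)$.
\end{itemize}
These bounds add up to at most $3q^{-1/2}\rho_k(u,v)$, which proves
\eqref{eq:one-step}.
\end{proof}

In Proposition~\ref{prop:close} we choose how $u$ and $v$ are extended. In
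the next lemma their extensions are arbitrary, and we choose only the
interior of the route.

\begin{lemma}[Shortening a route]
\label{lem:shorten}
Let $k\ge1$, let $u,v$ have level $t\le T_1-2$, and let $u'',v''$ be any
two-step extensions of $u,v$. Then
\[
\rho_{k+1}(u'',v'')
\le11q^{-1}\rho_{2k}(u,v)+q^{-1}\bigl(B(u)+B(v)\bigr)+B(u'')+B(v'').
\]
\end{lemma}

\begin{proof}
We may assume that $\rho:=\rho_{2k}(u,v)$ is finite. Cut an optimal route
immediately after its second link, its fourth link, and so on, but not after
its last link. This gives $j\le k$ pieces, with endpoints
$u=w_0,w_1,\ldots,w_j=v$, and each piece has at most two links. The interior
cut points are endpoints of distinct links. Therefore
\[
\sum_{i=1}^j\rho_2(w_{i-1},w_i)\le\rho,
\qquad
\sum_{i=1}^{j-1}B(w_i)\le\rho.
\]
Apply Proposition~\ref{prop:close} to each piece, with two steps. We obtain
random two-step extensions $w_{i-1}^+\approx w_i^-$ of $w_{i-1}$ and $w_i$.
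By that proposition and \eqref{eq:B},
\[
\|d(w_{i-1}^+,w_i^-)\|\le9q^{-1}\rho_2(w_{i-1},w_i),
\qquad
\|B(w_i^\pm)\|\le q^{-1}B(w_i).
\]
Any two two-step extensions of one history are linked. Hence
\[
u''\sim w_0^+\approx w_1^-\sim w_1^+\approx\cdots\approx w_j^-\sim v''
\]
is a route with $j+1\le k+1$ links. Its expected cost is at most
\[
9q^{-1}\rho+2q^{-1}\rho+q^{-1}\bigl(B(u)+B(v)\bigr)+B(u'')+B(v''),
\]
and the least cost is no larger.
\end{proof}

\subsection{Doubling the length of a fork}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let $r_i$ be the maximum of the norm in the statement over
$T_0\le t\le T_1-\ell_i$. Since $\ell_0=0$, we have $r_0=0$. It suffices to
show that, if $r_i<\infty$ and $\ell_{i+1}\le T_1-T_0$, then
\begin{equation}
r_{i+1}+\beta\le\Lambda(r_i+\beta).
\label{eq:recursion}
\end{equation}
Write $\ell=\ell_i$, so that $\ell_{i+1}=2\ell+4$. Let $(X,X')$ be a fork at
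a time $t\in[T_0,T_1-\ell_{i+1}]$.

\step{Step 1. A route with six links at level $t+2\ell$.}
We claim that
\begin{equation}
\bigl\|\rho_6(X_{\le t+2\ell},X'_{\le t+2\ell})\bigr\|\le29\,q^{-3/2}r_i.
\label{eq:six}
\end{equation}
This is trivial for $i=0$, so assume $\ell\ge4$. Condition on
$u:=X_{\le t+\ell}$ and $v:=X'_{\le t+\ell}$. Use
Proposition~\ref{prop:close} to join them in three steps, and then append to
both a common natural continuation of $\ell-3$ steps. Make these choices
conditionally independently of the later coordinates of $X$ and $X'$. The
result is a pair $W\approx W'$ of $\ell$-step extensions of $u$ and $v$. By
Proposition~\ref{prop:close} and \eqref{eq:d},
\[
\|d(W,W')\|\le27q^{-3/2}r_i.
\]

Given $(u,v)$, the history $X_{\le t+2\ell}$ is a natural extension of $u$.
The history $W$ is an independent extension of $u$, with law at most
$q^{-3}$ times the natural law. Since $u$ is distributed as
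$U_{\le t+\ell}$, the law of $(X_{\le t+2\ell},W)$ is at most $q^{-3}$ times
that of a fork at time $t+\ell$, observed up to time $t+2\ell$. Thus
\[
\|\rho_3(X_{\le t+2\ell},W)\|\le q^{-3/2}r_i.
\]
The same bound holds for $W'$ and $X'_{\le t+2\ell}$. Now
\eqref{eq:triangle} gives \eqref{eq:six}.

\step{Step 2. From six links back to three.}
For $T_0\le s\le T_1-2$, Lemma~\ref{lem:shorten} and \eqref{eq:B} imply
\[
\bigl\|\rho_{k+1}(X_{\le s+2},X'_{\le s+2})\bigr\|
\le11q^{-1}\bigl\|\rho_{2k}(X_{\le s},X'_{\le s})\bigr\|+4q^{-1}\beta.
\]
Use this with $k=3$ at $s=t+2\ell$, which reduces six links to four. Use it
again with $k=2$ at $s=t+2\ell+2$, which reduces four links to three. By
\eqref{eq:six},
\[
r_{i+1}\le121\cdot29\,q^{-7/2}r_i+48\,q^{-2}\beta.
\]
Since $121\cdot29<2^{12}$, this proves \eqref{eq:recursion}.
\end{proof}

\section{Lower bounds for the optimal constants}
\label{sec:lower}

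Both examples below have irreducible kernels $P$ with some zero entries. To
obtain strictly positive examples, replace $P$ by $(1-\eta)P+\eta\Pi$, where
every row of $\Pi$ is the stationary law $\pi$. This preserves $\pi$,
preserves reversibility when it is present, and does not increase the
Dobrushin coefficient. For fixed $n$ and $H$, both $\Var(H)$ and $\cO(H)$
are continuous at $\eta=0$. The assertions about positive kernels in
Theorems~\ref{thm:rev} and~\ref{thm:gen} therefore follow from the examples
as given.

\subsection{A reversible ladder}

The chain below makes rare excursions of length about $1/q$ along a ladder
of states. Our test function measures the length of such an excursion. It
rounds this length so that changing one coordinate has no effect, unless a
further event of probability $O(q)$ occurs near an end of the excursion.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rev}]
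A single fair coin shows that $\Krev(\delta)\ge1/4$, so we may assume
$q\le1/6$. Put
\[
M:=\lceil1/q\rceil,\qquad N:=6M+9,
\]
and index time by $-N,\ldots,N$. The construction has a parameter $\eps>0$.
All asymptotic notation in this proof refers to $\eps\downarrow0$ with $q$
fixed.

\step{Step 1. The kernel.}
The states are three \emph{labels} $0,1,2$ and the \emph{rungs}
$x_0,\ldots,x_N$. The rung $x_j$ \emph{allows} the two labels different from
$\lfloor j/2\rfloor\bmod3$. Labels have height $0$, and $x_j$ has height
\[
a_j:=2^{N+1}-2^j.
\]
For $0\le j<N$, set
\[
p(x_j,x_{j+1}):=1-3q,
\qquad
p(x_{j+1},x_j):=(1-3q)\eps^{2^j}.
\]
Divide the remaining mass of row $x_j$ equally between its two allowed
labels, and let $c_j$ be the mass given to each. Then $c_j\to3q/2$ for
$j<N$, and $c_N\to1/2$. For a label $k$, set
\[
p(k,x_j):=c_j\eps^{a_j}\ \text{ if $x_j$ allows $k$},
\qquad
p(k,k'):=q\ \text{ for labels }k'\ne k,
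\]
and put the remaining mass, which tends to $1-2q$, on $p(k,k)$. All other
entries are zero.

For small $\eps$ this is an irreducible kernel. Since $a_j-a_{j+1}=2^j$, it
is reversible with $\pi$ proportional to $\eps^{\mathrm{height}}$. Every row
gives mass at least $q$ to each of at least two of the three labels. Any two
rows share such a label, so $\delta(P)\le1-q$.

\step{Step 2. The paths that matter.}
For a path $u$, let $\asc(u)$ be the height of its first state plus the sum
of all its increases in height. A path of positive probability has
probability $\Theta(\eps^{\asc(u)})$. Call it \emph{relevant} if
$\asc(u)\le a_0$. All other paths together have probability $o(\pi(x_0))$.

A relevant path has at most one maximal run of rungs, because each run
contributes at least $a_N$ to $\asc(u)$ and $2a_N>a_0$. Suppose that there
is such a run, and let $x_j$ be its highest rung. The run cannot contain
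consecutive states $x_i,x_{i+1},x_i$. Indeed, we would have $i\ge j$, and
deleting the last two of these states would leave a sequence that still
visits $x_j$. This would give
\[
\asc(u)\ge a_j+2^i\ge2^{N+1}>a_0.
\]
Hence, for some time $t_0$, we have
\begin{equation}
u_t=x_{j+|t-t_0|}\quad\text{throughout the run}.
\label{eq:run}
\end{equation}

Call a relevant path a \emph{tent} if $u_0=x_0$. A tent has $u_t=x_{|t|}$ on
an interval $[-R_-,R_+]$, and consists of labels elsewhere. Its right side
is \emph{calm} if the labels $u_t$ with $R_+<t\le\min\{R_++9,N\}$ are all
equal. A calm left side is defined by reflection.

Given $U_0=x_0$, the two halves of the path are independent chains with
kernel $P$ started from $x_0$. Under this conditioning, $U$ is a tent with
probability $1-o(1)$, and
\begin{equation}
\Pp(R_+\ge r,\ R_-\ge r\mid U_0=x_0)\to(1-3q)^{2r},
\qquad0\le r\le N.
\label{eq:legs}
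\end{equation}
Moreover, each side fails to be calm with conditional probability at most
$8\cdot2q+o(1)$.

\step{Step 3. The test function.}
The following definitions apply to every $u\in\Om^{[-N,N]}$, including paths
of probability zero. For $1\le m\le M$, let $\kappa_m(u)$ be the label that
occurs at least twice among $u_{6m+7},u_{6m+8},u_{6m+9}$, or $0$ if there is
none. With $i=6m+2\kappa_m(u)$, let
\[
b_m(u):=\1\{\text{at least two of }u_i,u_{i+1},u_{i+2}\text{ are rungs}\}.
\]
Thus $b_m$ depends only on the ten coordinates $6m,\ldots,6m+9$. Put
$g_+:=\sum_{m=1}^Mb_m$, and define $g_-$ by reflecting time. Finally, let
\[
\chi(u):=\1\{u_t=x_{|t|}\text{ for at least six of the seven times }
t\in[-3,3]\},
\qquad
H:=\chi\cdot\min\{g_+,g_-\}.
\]

\step{Step 4. The oscillations.}
Let $u$ be relevant, and let $u'$ differ from $u$ in at most one coordinate.

Suppose first that $\chi(u')=1$. Then $u_t=x_{|t|}$ at some time $t_1<0$ and
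at some time $t_2>0$. By \eqref{eq:run},
\[
j+|t_1-t_0|=-t_1,
\qquad
j+|t_2-t_0|=t_2.
\]
Adding these equations and using the triangle inequality gives $j=0$ and
$t_1\le t_0\le t_2$. The first equation then gives $t_0=0$, so $u$ is a
tent. Consequently, $H$ and all its oscillations vanish at relevant paths
that are not tents.

Now let $u$ be a tent. For each $m$ there are three cases.
\begin{enumerate}
\item[(i)] If $R_+\ge6m+6$, then $u_{6m},\ldots,u_{6m+6}$ are rungs. Hence
$b_m(u')=1$, whatever the value of $\kappa_m(u')$.
\item[(ii)] If $R_+<6m$, these seven states are labels, and $b_m(u')=0$.
\item[(iii)] Let $6m\le R_+\le6m+5$, and suppose that the right side is calm
with label $k$. Then $\kappa_m(u')=k$. The rung $x_{R_+}$ allows $k$, so
$R_+\notin\{6m+2k,6m+2k+1\}$. The three states
$u_{6m+2k},u_{6m+2k+1},u_{6m+2k+2}$ are therefore all rungs or all labels,
and $b_m(u')=b_m(u)$.
\end{enumerate}
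At most one $m$ lies in the range of case (iii). It follows that all
oscillations of $g_+$ at $u$ vanish if the right side is calm. If it is not
calm, at most ten of them are nonzero, and each is at most $1$. The same
holds for $g_-$.

If $\min\{R_+,R_-\}\ge3$, then $\chi(u')=1$. Otherwise case (ii) gives
$\min\{g_+(u'),g_-(u')\}=0$. In both situations
$H(u')=\min\{g_+(u'),g_-(u')\}$. The functions $g_+$ and $g_-$ use disjoint
coordinates, so $\sum_i(\osc_iH(u))^2$ is at most ten times the number of
sides of $u$ that are not calm. Since $0\le H\le M$ everywhere, the paths
that are not relevant contribute $o(\pi(x_0))$. Therefore
\begin{equation}
\cO(H)\le\bigl(320\,q+o(1)\bigr)\pi(x_0).
\label{eq:ladder-osc}
\end{equation}

\step{Step 5. The variance.}
We have $\E H=O(\pi(x_0))$, so $(\E H)^2=o(\pi(x_0))$. By case (i), $H=M$ on
every tent with $R_+,R_-\ge6M+6$. Thus \eqref{eq:legs} gives
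\[
\Var(H)\ge\bigl(M^2(1-3q)^{12M+12}-o(1)\bigr)\pi(x_0).
\]
For $q\le1/6$, we have $1-3q\ge4^{-3q}$ and $12M+12\le16/q$. Dividing by
\eqref{eq:ladder-osc} and letting $\eps\downarrow0$, we conclude that
\[
\Krev(\delta)\ge\frac{4^{-48}}{320}\,q^{-3}.\qedhere
\]
\end{proof}

\subsection{A four-state chain and the East model}

We first state the external result that we use. Let $(\omega_j)_{j\in\Z}$ be
independent variables in $\{0,1\}$ with $\Pp(\omega_j=0)=\theta$, and let
$\omega^j$ be $\omega$ with coordinate $j$ flipped. The East model has
Dirichlet form and spectral gap
\[
\cE_\theta(f):=\theta(1-\theta)\sum_{j\in\Z}
\E\Bigl[\1_{\{\omega_{j+1}=0\}}\bigl(f(\omega^j)-f(\omega)\bigr)^2\Bigr],
\qquad
\lambda(\theta):=\inf_f\frac{\cE_\theta(f)}{\Var(f)},
\]
where $f$ ranges over nonconstant functions of finitely many coordinates. By
\cite{AD,CMRT}, in the form stated in \cite[Proposition~1.4(i)]{CFM}, the
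gap is positive and
\begin{equation}
\log_2\frac1{\lambda(\theta)}
=\Bigl(\frac12+o(1)\Bigr)\log_2^2\frac1\theta,
\qquad\theta\downarrow0.
\label{eq:east}
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gen}]
Take the truncated house-of-cards chain on $\Om=\{0,1,2,3\}$, given by
\begin{equation}
p(x,0)=q,
\qquad
p(x,\min\{x+1,3\})=1-q.
\label{eq:cards}
\end{equation}
Its Dobrushin coefficient is $1-q$. In the stationary chain, the events
$\{U_t=0\}$ are independent and have probability $q$. Call a path
\emph{admissible} if all its transitions have positive probability. In an
admissible path, three consecutive nonzero states end with $3$, whereas a
zero followed by two nonzero states ends with $2$.

Let $f$ be a nonconstant function of $\omega_1,\ldots,\omega_J$, and put
$n=3(J+1)$. Divide time into the blocks $I_j=\{3j-2,3j-1,3j\}$,
$1\le j\le J+1$. Let $\omega_j(u)=0$ if $u$ has a zero in $I_j$, and let
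$\omega_j(u)=1$ otherwise. The variables $\omega_j(U)$ are independent, and
each vanishes with probability $\theta:=1-(1-q)^3$.

For admissible $u$, set $H(u):=f(\omega(u))$. If $w$ is not admissible but
differs in one coordinate from an admissible path, choose one such path $v$
and set $H(w):=H(v)$. Set $H:=0$ elsewhere. Then $\Var(H)=\Var(f)$.

\step{Step 1. Two-site changes induce East moves.}
Let $u,v$ be admissible paths that agree outside $\{s,s+1\}$. We claim that
$\omega(u)$ and $\omega(v)$ differ in at most one coordinate $j$, and that
$\omega_{j+1}(u)=0$ if they do differ there and $j\le J$.

If they differed in two coordinates, then $s+1$ would be the first time of a
block in which only one of the paths has a zero. That zero would be at time
$s+1$, and neither path would have a zero at $s+2$ or $s+3$. The two states
at time $s+3$ would then be $2$ and $3$, which is impossible.

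Next suppose that they differ only at $j\le J$, and that neither path has a
zero in $I_{j+1}$. Exactly one path has a zero in $I_j$. Let $t$ be its last
zero in that block, so that $t\in\{s,s+1\}$. The two states at time $t+2$
are then $2$ and $3$, although $t+2\notin\{s,s+1\}$. This contradiction
proves the claim.

\step{Step 2. The oscillations.}
Let $u$ be admissible, and let $w$ agree with $u$ outside coordinate $i$. If
$w$ is not admissible, it has a forbidden transition that involves time $i$.
The admissible path $v$ chosen for $w$ must repair this transition, so it
differs from $w$ at one of the times $i-1,i,i+1$. In every case, therefore,
$H(w)=H(v)$ for an admissible $v$ that agrees with $u$ outside two adjacent
times in $[i-1,i+1]$. With $\omega=\omega(u)$, Step~1 gives
\[
\bigl(\osc_iH(u)\bigr)^2
\le4\sum_{\substack{1\le j\le J\\ I_j\cap[i-1,i+1]\ne\emptyset}}
\1_{\{\omega_{j+1}=0\}}\bigl(f(\omega^j)-f(\omega)\bigr)^2.
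\]
Each $j$ occurs for at most five values of $i$. Hence
\[
\cO(H)\le\frac{20}{\theta(1-\theta)}\,\cE_\theta(f).
\]
Optimizing over $f$ and $J$, we obtain
\[
K(\delta)\ge\frac{\theta(1-\theta)}{20\,\lambda(\theta)}.
\]
Since $\theta\sim3q$ as $q\downarrow0$, the result follows from
\eqref{eq:east}.
\end{proof}

\begin{remark}[Pinning destroys the inequality]
\label{rem:pinned}
Condition the chain \eqref{eq:cards} on $U_1=U_n=3$, with $n\ge5$. The
constant path $3,\ldots,3$ and the path $3,0,1,2,3,\ldots,3$ both have
positive probability. No two-site update can leave the constant path,
because inserting a zero changes at least three coordinates. Thus the
two-site dynamics of the pinned law is reducible, although
Theorem~\ref{thm:poincare} applies to the law without pinning.
\end{remark}

\section{Consequences and remaining questions}
\label{sec:discussion}

\subsection{What follows from contraction alone}

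A conditional expectation minimizes mean squared error.
Theorem~\ref{thm:poincare} therefore gives a jackknife bound. If $U$ is a
finite-state $\delta$-contracting chain, and $H_s$ is any function that does
not depend on coordinates $s$ and $s+1$, then
\[
\Var(H)\le2^{21\log_2^2(8/q)}\sum_{s=0}^n\E\bigl[(H-H_s)^2\bigr].
\]
It is thus enough to delete two adjacent observations at a time, even when
the correlation length of the chain is large.

Inequality \eqref{eq:main}, with constant $K(\delta)$, also holds for the
output of any finite hidden Markov model whose hidden chain is
$\delta$-contracting. Indeed, the pairs consisting of a hidden state and its
emitted symbol form a $\delta$-contracting chain, whatever the emission
probabilities are.

Finally, Theorem~\ref{thm:rev} can replace \cite[Proposition~4.1]{XXZ} in
the proof of the main theorem of that paper. For a strictly positive
reversible $P$, combining it with \cite[Proposition~4.2]{XXZ} gives
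\[
\Gap(\widetilde P_n)\ge c\,\frac{p_*^3\bigl(1-\delta(P)\bigr)^3}{n}
\]
for the count kernel $\widetilde P_n$ defined there, with an absolute
constant $c>0$. The remaining factor $p_*^3$ comes from their second
estimate, which we have not studied. Our lower bounds concern general
functions of the path, and they do not show that this count-kernel bound is
optimal.

\subsection{What the present proofs leave open}

Theorem~\ref{thm:gen} determines $\log K(\delta)$ only up to a constant
factor. It is open whether
$\log_2K(\delta)/\log_2^2\frac1{1-\delta}$ converges to the East value
$1/2$, or whether some contracting chains are slower on this scale. In the
reversible case, the ladder has order $1/(1-\delta)$ states. We do not know
whether the exponent $3$ is attained on a state space of fixed size.

\end{document}
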